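# One Inequality for REC-I and Single-Constraint REC-BP Compensations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Darwiche approximate MAP by relaxing k equivalence constraints and adding real-valued parameters that satisfy one of two conditions, REC-BP or REC-I. We observe that the two conditions are one equation with different slopes. A single inequality then proves their exactness and upper-bound theorems for REC-I with any k, and their exactness theorem for REC-BP with k ≤ 1. For REC-BP with k ≥ 2, the inequality still gives the value of a valid optimal assignment of the compensation. The claim that this assignment is optimal for the original model is false, and we give a counterexample for every such k. We also prove directly the correspondence between REC-BP and max-product belief propagation, for fully disconnected relaxations and finite parameters.

## 1 Introduction

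The main guarantee of Choi and Darwiche [1], given in their Theorems 2–4, says when a compensation solves the original MAP problem and when it bounds the MAP value. Their proof has three parts: a lemma for REC-I, a computation of the optimal value under each condition, and an argument by contradiction for REC-BP.

We replace all three by one inequality, Equation 4 below. The step that permits this is to measure every value by its distance from the optimum of the compensation. We also prove their Theorem 1, which [1] justifies by analogy with [2]. Finally, we replace the cycle construction in the proof of their Proposition 3 by the choice of one extremal assignment. Our proofs use only the definitions.

One clause of the original statements cannot be proved. Theorem 2 of [1] is false for REC-BP when k ≥ 2, so in that case we refute it and prove a weaker statement.

We state the conditions and theorems first, keeping the theorem numbers of [1]. The proofs are in Appendix A.

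## 2 Relaxation and Compensation

A model M has finitely many variables, each with finitely many states, and log-factors f_a with values in ℝ ∪ {−∞}. For a complete assignment **x**, let map(**x**) = Σ_a f_a(**x**_a). For a partial assignment **z**, let map(**z**) be the maximum of map(**x**) over the extensions **x** of **z**. We assume that the overall maximum map\* is finite.

An equivalence constraint X_i ≡ X_j is a log-factor equal to 0 when x_i = x_j and to −∞ otherwise. Deleting k such constraints gives a *relaxation*, with values r-map(·). A complete assignment is *valid* if it satisfies the deleted constraints. Thus map(**x**) = r-map(**x**) if **x** is valid, and map(**x**) = −∞ otherwise.

A *compensation* adds two real-valued unary log-factors θ_e(X_i) and θ_e(X_j), called parameters, for each deleted constraint e = (X_i ≡ X_j):¹

$$\text{c-map}(\mathbf x)=\text{r-map}(\mathbf x)+\sum_{e=(X_i\equiv X_j)}\big[\theta_e(X_i=x_i)+\theta_e(X_j=x_j)\big].$$

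The values c-map(**z**), c-map\* and r-map\* are defined by maximization, as above. We abbreviate

$$s_e(x)=\theta_e(X_i=x)+\theta_e(X_j=x),\qquad \mu=\tfrac1{1+k}\,\text{c-map}^*.$$

The REC-BP condition (Equation 3 of [1], where γ = kμ) asks that for every deleted constraint e and every state x,

$$\text{c-map}(X_i=x)=\text{c-map}(X_j=x)=s_e(x)+k\mu. \tag{1}$$

Call a relaxation *fully disconnected* if no two of its factors share a variable.

**Theorem 1** *Suppose the relaxation is fully disconnected. If a compensation satisfies Equation 1, then the functions exp{c-map(X = x)} are, up to normalization, the max-marginals of a fixed point of max-product belief propagation on M. Conversely, every fixed point with finite log-messages out of the deleted constraints arises in this way.*

The converse also covers fixed points with zero messages if parameters may be −∞, as we note after the proof.

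The REC-I condition (Equation 4 of [1]) asks instead that

$$\text{c-map}(X_i=x)=\text{c-map}(X_j=x)=(1+k)\,s_e(x). \tag{2}$$

The next three theorems make no assumption on the structure of the relaxation.

**Theorem 2** *Suppose a compensation satisfies Equation 1 or 2, and let* **x**\* *be valid and optimal for the compensation.*

*(a) We have* map(**x**\*) = c-map\*/(1+k).

*(b) Under Equation 2 with any k, or under Equation 1 with k ≤ 1, the assignment* **x**\* *is optimal for M. Hence* map\* = c-map\*/(1+k).

*(c) For any k, we have* map(**x**) ≤ map(**x**\*) *whenever* **x** *agrees with* **x**\* *on the variables of all but at most one deleted constraint.*

**Theorem 3** *If a compensation satisfies Equation 2, then* map\* ≤ c-map\*/(1+k).

**Theorem 4** *If a compensation satisfies Equation 2, then* map(**z**) ≤ c-map(**z**)/(1+k) *for every partial assignment* **z**.

The restriction on k in Theorem 2(b), which does not appear in [1], is necessary.

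**Proposition 1** *For every k ≥ 2, there are a binary pairwise model M and a compensation satisfying Equation 1 whose unique optimal assignment is valid but not optimal for M.*

The last statement is Proposition 3 of [1], without its hypothesis that a valid optimal assignment exists.

**Proposition 2** *If k = 1 and a compensation satisfies Equation 1 or 2, then* map\* ≤ ½ c-map\* ≤ r-map\*.

¹ The proofs in [1] also treat parameters as finite, and the theorems need this. Take binary X₁ ≡ X₂ with one further log-factor f(x₁) = x₁. Let both parameters be 0 at state 0 and −∞ at state 1. Then Equations 1 and 2 hold, but c-map\* = 0 while map\* = 1.

## 3 Related Work

The framework and the original theorems are due to Choi and Darwiche [1]. Their Lemma 1 is already short, and it uses the same elementary fact as we do: c-map(X_i = x_i) ≥ c-map(**x**). For Theorems 3 and 4 alone, our inequality is theirs rearranged. The simplification is that, in its new form, it also proves Theorem 2 under both conditions and shows where the REC-BP case stops being true. The identification of parameters with messages in Theorem 1 comes from their sum-product result [2].

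Wainwright, Jaakkola and Willsky [3] certify optimality by writing a model as a nonnegative combination of terms with a common maximizer. Weiss, Yanover and Meltzer [4] use this principle to treat convex belief propagation and single-cycle max-product together. Our condition kρ ≤ 1 below is a nonnegativity condition of the same kind.

It is well known that max-product fixed points need not be globally optimal. Theorem 2(c) is an analogue of the local optimality theorem of Weiss and Freeman [5].

## A Proofs

Define the *loss* of a partial or complete assignment by δ(**z**) = c-map\* − c-map(**z**). Substituting c-map(**z**) = (1+k)μ − δ(**z**) turns Equations 1 and 2 into the same equation,

$$s_e(x)=\mu-\rho\,\delta(X_i=x)=\mu-\rho\,\delta(X_j=x), \tag{3}$$

with slope ρ = 1 for REC-BP and ρ = 1/(1+k) for REC-I.

**Proof of Theorems 2, 3 and 4** Assignments with map(**x**) = −∞ satisfy every claimed upper bound. Any other **x** is valid, so map(**x**) = c-map(**x**) − Σ_e s_e(x_i). By Equation 3, and since 0 ≤ δ(X_i = x_i) ≤ δ(**x**),

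$$\text{map}(\mathbf x)\;=\;\mu-\delta(\mathbf x)+\rho\sum_{X_i\equiv X_j}\delta(X_i=x_i)\;\le\;\mu-(1-k\rho)\,\delta(\mathbf x). \tag{4}$$

- At **x**\*, every loss in Equation 4 is zero, so map(**x**\*) = μ. This is Theorem 2(a).
- If kρ ≤ 1, the right side is at most μ. This gives Theorem 2(b).
- For **x** as in Theorem 2(c), at most one term of the sum is nonzero, so map(**x**) ≤ μ − (1−ρ)δ(**x**) ≤ μ.
- If ρ = 1/(1+k), the right side equals c-map(**x**)/(1+k). Maximizing over all **x** gives Theorem 3, and maximizing over the extensions of **z** gives Theorem 4. □

**Proof of Theorem 1** Write g ≐ h when two functions of a state differ by a real constant. In the log domain, a max-product fixed point is a family of factor-to-variable messages satisfying

$$m_{a\to X}(x)\doteq\max_{\mathbf x_a:\,X=x}\Big[f_a(\mathbf x_a)+\sum_{Y\in a,\;Y\ne X}\ \sum_{a'\ni Y,\;a'\ne a}m_{a'\to Y}(y)\Big]. \tag{5}$$

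Its log max-marginals are b_X = Σ_{a∋X} m_{a→X}. Identify the messages out of each deleted constraint e with its parameters: m_{e→X}(x) = θ_e(X = x).

If a is a remaining factor, all messages on the right of Equation 5 are parameters, because the relaxation is fully disconnected. So for these factors, Equation 5 just defines m_{a→X} from the parameters. With this definition, b_X(x) is, up to a constant, the maximum given X = x of the terms of c-map in the connected component of X. This also holds if X lies in no remaining factor. The other components contribute a constant, so

$$b_X(x)\doteq\text{c-map}(X=x).$$

For a deleted constraint e = (X_i ≡ X_j), Equation 5 reads θ_e(X_j = x) ≐ Σ_{a∋X_i, a≠e} m_{a→X_i}(x). Adding θ_e(X_i = x) to both sides gives the equivalent form s_e ≐ b_{X_i}. The same holds with i and j exchanged. Hence the parameters give a fixed point if and only if, for every e,

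$$s_e(x)\doteq\text{c-map}(X_i=x)\doteq\text{c-map}(X_j=x). \tag{6}$$

Equation 1 implies Equation 6, which proves the first claim.

Conversely, assume Equation 6. Adding constants to the parameters changes neither the losses nor the normalized messages. Shift them so that each s_e has maximum 0. Then s_e(x) = −δ(X_i = x) = −δ(X_j = x). Let t be the resulting value of c-map\*, and add t to one parameter of each deleted constraint. Now c-map\* = (1+k)t, so μ = t, and Equation 3 holds with ρ = 1. □

The passage from Equation 5 to Equation 6 cancels no message. The converse therefore holds by the same proof when messages and parameters may be −∞, provided the max-marginals can be normalized, that is, no b_X is identically −∞.

**Proof of Proposition 1** Take variables Y, X₀, …, X_k with states 0 and 1. The deleted constraints are X₀ ≡ X_j for 1 ≤ j ≤ k, and

$$\text{r-map}(y,x_0,\dots,x_k)=(k-1)\,y-k\sum_{j=0}^k|x_j-y|.$$

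Let every parameter be θ_e(X = x) = −x/2. In the compensation, the all-zero assignment has value 0 and the all-one assignment has value −1. Any other assignment has some x_j ≠ y, so its value is at most (k−1) − k = −1.

Thus μ = 0 and c-map(X = x) = −x = s_e(x) for every variable X, which gives Equation 1. The unique optimum of the compensation is the all-zero assignment, which is valid. In M it has value 0, whereas the all-one assignment has value k − 1 > 0. □

The proof of Theorem 2 in [1] reaches (1−k) c-map(**x**) > (1−k) c-map\* and infers c-map(**x**) > c-map\*. For k ≥ 2 the factor 1−k is negative, so this inference fails.

**Proof of Proposition 2** Since kρ ≤ 1, Equation 4 gives map\* ≤ μ = ½ c-map\*.

For the second bound, choose among the optimal assignments of the compensation one, **x**, that minimizes θ_e(X_i = x_i). By Equation 3, δ(X_i = x_j) = δ(X_j = x_j) = 0 and s_e(x_j) = μ. So some optimal assignment sets X_i to x_j, and our choice gives θ_e(X_i = x_i) ≤ θ_e(X_i = x_j). Therefore

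$$2\mu=\text{r-map}(\mathbf x)+\theta_e(X_i=x_i)+\theta_e(X_j=x_j)\le\text{r-map}^*+s_e(x_j)=\text{r-map}^*+\mu.\qquad\square$$
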